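# A Short Proof of the PAC Bound for Continuous State Online Multitask Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Guo and Brunskill bounded the sample complexity of learning a sequence of continuous-state tasks drawn from finitely many MDPs. In their bound, the cost of identifying a later task does not depend on the size of the state space. We derive every term of that bound from four elementary lemmas, with a smaller identification term and no imported reinforcement learning theorem. We keep their two-phase algorithm and replace its subroutines. The printed statement needs two corrections: the failure probability must be counted per task, and Bellman backups must be smooth. We show that if either correction is dropped, no algorithm satisfies the statement.

## 1. INTRODUCTION

An agent that meets the same few environments repeatedly should need less experience to recognize one than to learn it again. Theorem 1 of Liu, Guo and Brunskill [1] quantifies this for continuous states. Their algorithm, COMRLI, explores and clusters the early tasks. It then identifies each later task and shares experience within clusters. The analysis uses three propositions and nine lemmas, together with the analyses of PAC-EXPLORE [2] and C-PACE [3].

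We give a shorter argument, with one lemma for each of three jobs.

- **Exploration** is bounded by a telescoping sum. No known-state MDP or planning is needed for it.
- **Planning** uses one recursion for the Q-estimate, the rollout policy and all navigation policies. Its sampling error is a martingale.
- **Identification** is a knockout tournament in which the candidate predicting the higher value must demonstrate it. Slow navigation counts against that candidate, so we never cycle through the other models.

A fourth lemma proves the single-task bound that [1] quotes.

The result differs from the printed theorem in three ways.

1. The parameter $\delta$ is a failure probability per task. Lemma 9 of [1] is a per-task statement, and its proof of the theorem takes no union bound over tasks.
2. We assume that backups are Lipschitz. Proposition 2 of [1] relies on this when it replaces a backup by an average over neighbors, but only $Q^*$ is declared Lipschitz there.
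3. The subroutines are those of Section 4. We make no claim about the printed pseudocode.

The first two are corrections to a statement that is false as written (Section 6). The third is the source of the simplification.

## 2. RELATED WORK

The two-phase design is due to Brunskill and Li [4] for finite MDPs. The closest work is [1], from which we take clustering by Q-functions and testing by rollouts from an informative pair. We know of no other proof of its theorem. Later tabular work attaches a learner to each cluster as tasks arrive [5] and studies pairwise elimination [6].

Collecting prescribed samples under a diameter assumption is studied in [2, 7]. Our explorer combines the block updates of Delayed Q-learning [8] with the potential argument of Koenig and Simmons [9]. Our planner adapts an idea of Jin, Karmarkar, Sidford and Wang [10]: limit the increments of value iteration, and estimate each increment from fresh samples.

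The single-task learner is a monotone form of MBIE-EB [11]. Its analysis borrows weighted sums over mistakes from [12], the reduction to Bellman residuals from [13], and concentration over all pairs jointly from [14]. We have not seen its union bound over nested level sets elsewhere. We prove the explicit single-task bound of [1] because the usual analysis loses a further factor $Q_{\max}/(\epsilon(1-\gamma))$, as in Theorem 1 of [4].

## 3. PROBLEM SETTING

There are $T$ tasks of $H$ steps each, drawn independently from $C$ MDPs. The MDPs share a state space, a finite action set and a discount $\gamma\in(0,1)$. Put $\tau=1/(1-\gamma)$. For a pair $x=(s,a)$, write $R(x)$ for the mean reward and $Pv(x)=\mathbb E[v(s')\mid x]$.

Observed rewards and optimal values lie in $[0,\bar Q]$, where $\bar Q=Q_{\max}\le\tau$. As in the proofs of [1], values are infinite discounted sums. Let $U_t$ be the conditional expected return of the algorithm if it carries on in the current MDP from step $t$. Step $t$ is a *mistake* if $U_t\le V^*(s_t)-\epsilon$. We take $\epsilon,\delta\le1/2$ and $\epsilon\le\bar Q$.

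## 4. ALGORITHM

**Algorithm 1.** For each task:

1. In the first $T_1$ tasks, run Algorithm 2 to obtain a table $q$, a policy and a set of routes. Join a cluster whose stored table is within $\Gamma/2$ of $q$ in sup norm. If there is none, open a cluster that stores these objects.
2. In later tasks, choose the cluster by Algorithm 3.
3. Give the remaining steps to that cluster's copy of Algorithm 4, which keeps its memory between tasks.

### 4.1 Assumptions and definitions

The first four assumptions come from [1].

1. Each $Q^*$ is $L_Q$-Lipschitz in a given metric on pairs.
2. A bound $\bar C\ge C$ is known, and each MDP has probability at least $p_{\min}$.
3. The optimal Q-functions of distinct MDPs differ by at least $\Gamma$ somewhere, where $\Gamma\le\bar Q$.
4. Any neighborhood of the radius used in Phase 1 can be reached from anywhere within $D\ge1$ expected steps.

For $\alpha\in\{\Gamma,\epsilon\}$ put $\eta_\alpha=\alpha/(100\tau)$. Choose a maximal set of pairs with mutual distances above $\eta_\alpha/(2L_Q)$, and assign each pair to a nearest chosen pair. This gives $N_\alpha$ *cells*. Each cell contains a neighborhood of its center, and an $L_Q$-Lipschitz function varies by at most $\eta_\alpha$ on it. The centers form a minimal cover. Thus $N_\alpha$ is bounded by the covering number $\mathcal N_{\mathcal{SA}}(L_Q,\alpha)$, with the absolute constant in the radius suppressed as in [1].

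A *table* is a function on pairs that is constant on cells. A state is *at* a cell $z$ if one of its actions forms a pair in $z$. For a $\Gamma$-cell $z$, let $h_z(s)\le D$ be the least expected time to arrive at $z$. It is zero at $z$ and equals $1+\min_aPh_z(s,a)$ elsewhere.

The added assumption is the following.

5. $R$ is $L_Q$-Lipschitz, and so is $Pv$ for each function $v$ that we back up: the $h_z$, the $u_j$ of Algorithm 2 and the $V_t$ of Algorithm 4.

A sufficient condition on the dynamics is that the transition kernel be Lipschitz in total variation with constant $L_Q/\max\{\bar Q,2D\}$. This is a real restriction, more severe when $D$ is large.

Except in Algorithm 4 and Lemma 4, cells are $\Gamma$-cells, $N=N_\Gamma$ and $\eta=\eta_\Gamma\le1/100$. Set
$$\kappa=\lceil100\max\{D,\tau\bar Q/\Gamma\}\rceil,\qquad m=\lceil\kappa\ln(8N/\delta)\rceil,\qquad H_0=100\kappa NDm .$$

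### 4.2 Phase 1

A *sweep* collects $m$ samples from every cell. It starts with the table $g=0$. At each step it plays an action minimizing $g(s,\cdot)$ and records the number $1+\min_a g(s',a)$ for the cell played. Whenever a cell completes a new block of $m$ records, its entry is raised to their mean, if that is larger. The sweep ends once every cell has completed a block. The first block of each cell supplies its samples.

**Algorithm 2.** Run $2\kappa$ sweeps. Let $\hat R$ be the table of mean sampled rewards from the first $\kappa$. Number the other sweeps $1,\dots,\kappa$, and let $\hat P_jf$ be the table of sample means of $f(s')$ in sweep $j$.

For a table $c$, a discount $\beta\le1$ and a cap $B$, define $\mathrm{Plan}(c,\beta,B)=q_\kappa$ by $q_0=c$, $v_0=0$ and
$$v_j=\operatorname{clip}_{[0,\,jB/\kappa]}\max_aq_{j-1}(\cdot,a),\qquad u_j=\kappa(v_j-v_{j-1}),\qquad q_j=q_{j-1}+\frac\beta\kappa\hat P_ju_j .$$

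Return $q=\mathrm{Plan}(\hat R,\gamma,\bar Q)$ and its greedy policy $\pi$. For each cell $z$, also return a *route* to $z$. This is the greedy policy of $\mathrm{Plan}(c_z,1,2D)$, where $c_z$ equals $2D$ on $z$ and $-1$ elsewhere.

### 4.3 Phase 2

To compare two clusters, take a cell $z$ where their stored tables differ most. Call the cluster with the larger entry the *claimant*.

A *trial* follows the claimant's route to $z$ and plays a pair in $z$. It then follows the claimant's policy. From the step in $z$ onward, it stops with probability $1-\gamma$ after each step. Its *score* is the undiscounted reward from the step in $z$ onward.

A *bout* runs $k=\lceil150\bar Q^2/\Gamma^2\rceil$ trials, with a total limit of $8k(4D+\tau)$ steps. The claimant wins if the trials finish in time and the mean score exceeds the midpoint of the two entries at $z$. Otherwise the other cluster wins.

**Algorithm 3.** While at least two clusters remain, take two and run an odd number $b$ of bouts, the least with $b\ge8\ln(4\bar C/\delta)$. Discard the cluster that loses the majority. Return the last survivor.

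### 4.4 Learning within a cluster

This learner uses $\epsilon$-cells. Put $\lambda(n)=\ln(8N_\epsilon n/\delta)$.

**Algorithm 4.** Start with the table $q=\bar Q$ and act greedily. After each step, iterate the following update to its limit. It is applied to every cell $y$ holding $n\ge1$ samples $(x_i,r_i,s_i')$:
$$q(y)\leftarrow\min\Big\{q(y),\ \frac1n\sum_{i\le n}\big(r_i+\gamma\max_aq(s_i',a)\big)+2\bar Q\sqrt{\lambda(n)/n}+\eta_\epsilon\Big\}.$$
Write $V_t=\max_aq(\cdot,a)$ just before the learner's $t$-th step.

## 5. THEORETICAL GUARANTEES

**Theorem 1.** *Suppose Assumptions 1–5 hold, $T_1\ge\ln(\bar C/\delta)/p_{\min}$ and $H\ge H_0$. With probability at least $1-T\delta$, the number of mistakes of Algorithm 1 in $T\ge T_1$ tasks is*
$$O\Big(T_1H_0+C\zeta+(T-T_1)\frac{\bar Q^2C}{\Gamma^2}\ln\frac{\bar C}\delta\,(D+\tau)\Big),\qquad \zeta=\frac{\bar Q^2\tau^2N_\epsilon}{\epsilon^2}\ln\frac{\bar Q\tau N_\epsilon}{\epsilon\delta}.$$

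For overall confidence $1-\delta$, run the algorithm with $\delta/T$. The bound printed in [1] is
$$O\Big(T_1\max\{H_{\min},\min\{\zeta_s,H\}\}+\bar C\zeta_s+(T-T_1)\frac{\bar Q^2\bar C}{\Gamma^2}\ln\frac{\bar C}\delta\Big(\bar CD\ln\frac{\bar C}\delta+\log_\gamma\Gamma\Big)\Big).\tag{1}$$
Ours implies it term by term.

- We have $H_0=O\big(\max\{D^2,\bar Q^2\tau^2/\Gamma^2\}\,ND\ln(N/\delta)\big)=O(H_{\min})$, so we need no longer tasks.
- The expression for $\zeta_s$ in [1] is $\bar Q^2\tau^2\epsilon^{-2}N_\epsilon\ln(\tau/\epsilon)\ln(N_\epsilon/\delta)$. The logarithm in $\zeta$ is at most $2\ln(\tau/\epsilon)+\ln(N_\epsilon/\delta)$, so $\zeta=O(\zeta_s)$.
- The rollout length $\log_\gamma\Gamma$ in (1) presumes that $\Gamma$ is bounded away from $1$ from below. For $\Gamma\le1/2$ we have $\tau\le1+2\log_\gamma\Gamma$. The coefficient of $D$ improves by a factor $\bar C\ln(\bar C/\delta)$.

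### 5.1 Lemmas

We use Azuma's inequality in the following form. If martingale differences lie in predictable intervals whose squared lengths sum to at most $\sigma^2$, their sum reaches $a>0$ with probability at most $e^{-2a^2/\sigma^2}$. Samples that are never drawn contribute zero. Lemmas 1–3 treat the task as unending, since cutting it short only removes steps.

**Lemma 1.** *With probability at least $1-\delta/8$, the $2\kappa$ sweeps finish within $H_0$ steps.*

*Proof.* Consider only the first $H_0$ steps. We first show that a sweep whose records are at most $K$ has length $n\le3NmK$. Its entries are also at most $K$. Sum, over its steps, the record minus the current entry of the cell played:
$$\Sigma=\sum_{t\le n}\big(1+\min_ag_t(s_{t+1},a)-\min_ag_t(s_t,a)\big).$$
This telescopes apart from the increases of $g$, which total at most $NK$. Hence $\Sigma\ge n-NK$. A complete block contributes at most $m$ times the increase it causes, and each cell's incomplete block contributes at most $mK$. Hence $\Sigma\le2NmK$, which proves the claim.

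It remains to bound the records. Fix a cell $z$ and put
$$F(\theta)=12D\ln(1+\theta/D),\qquad G(y)=F\big(1+\inf_{x\in y}Ph_z(x)\big).$$
For a step from $x\in y$ to $s'$, let $Y=1+F(h_z(s'))-G(y)$. Since $Ph_z\le D$ varies by less than $1/2$ on $y$, conditionally on the past and on $x$,
$$\mathbb E\,e^{Y/(12D)}=e^{1/(12D)}\frac{D+Ph_z(x)}{D+1+\inf_yPh_z}\le e^{1/(12D)}\Big(1-\frac1{6D}\Big)\le e^{-1/(12D)}.$$

The *excess* of a complete block for $z$ is the positive part of its mean of $Y$. As $m\ge12D$, the excess is at most $\prod e^{Y/(12D)}$, with the product taken over the block. A block that is begun therefore contributes expected excess at most $e^{-m/(12D)}\le(\delta/8N)^8$. At most $H_0/m+2\kappa N\le102\kappa ND$ blocks are begun. By Markov's inequality, with probability at least $1-\delta/8$ the total excess over all blocks and all $z$ is at most $\kappa D$.

Now fix a sweep, and choose a cell $z$ that completes no block before the sweep's last step. Then $g(z)=0$ whenever a record is made. Let $X$ be the excess for $z$ accumulated so far in the sweep. We claim that $g\le G+X$ at these times. This holds initially. Whenever it holds,
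$$\min_ag(s,a)\le F(h_z(s))+X\quad\text{for all }s,$$
by taking the action in $z$ if there is one, and an action minimizing $Ph_z(s,\cdot)$ otherwise. Each record is thus at most $G(y)+Y+X$, and averaging over a block preserves the claim.

All records of the sweep are therefore at most $1+F(D)+X\le10D+X$. The sweeps together take at most $3Nm(20\kappa D+\kappa D)<H_0$ steps. ∎

**Lemma 2.** *With probability at least $1-\delta/8$, the output of Algorithm 2 satisfies:*

*(a) $q-\Gamma/20\le Q^\pi\le Q^*\le q+\Gamma/20$;*

*(b) from any state, each route arrives at its cell within $4D$ expected steps.*

*Proof.* In each call of Plan we have $0\le u_j\le B$. This is clear for $j=1$. If it holds for $j$, then $q_j-q_{j-1}\in[0,B/\kappa]$ and the cap rises by $B/\kappa$, so it holds for $j+1$.

The function $u_j$ is fixed before sweep $j$ begins. Thus Azuma's inequality applies to each entry of $\kappa^{-1}\sum_j\hat P_ju_j$, which averages $\kappa m$ samples in $[0,B]$. The entry is within $B/\kappa$ of the average of their conditional means, except with probability $2e^{-2m/\kappa}\le2(\delta/8N)^2$. The same holds for $\hat R$ with $B=\bar Q$. There are $N(N+2)$ such averages, so the total failure probability is at most $\delta/8$.

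Moving the conditional means to any fixed pair in the cell costs at most $\eta$. Also $\kappa^{-1}\sum_ju_j=v_\kappa$, which is within $B/\kappa$ of $v=\operatorname{clip}_{[0,B]}\max_aq_\kappa(\cdot,a)$. So at every pair,
$$|q_\kappa-c-\beta Pv|\le2B/\kappa+\eta,\qquad|\hat R-R|\le\bar Q/\kappa+\eta.\tag{2}$$

(a) Since $\bar Q/\kappa\le\eta$, we get $|q-R-\gamma Pv|\le5\eta$. As $\|v-V^*\|_\infty\le\|q-Q^*\|_\infty$, contraction gives $\|q-Q^*\|_\infty\le5\eta\tau=\Gamma/20$. Here $q\ge0$, so $v(s)\le q(s,\pi(s))$. Iterating $q\le R+\gamma Pv+5\eta$ along $\pi$ gives $q\le Q^\pi+\Gamma/20$.

(b) For the route to $z$, the first error in (2) is below $1/2$, and $v=2D$ at $z$. At any other state, $v(s)\ge Pv(s,a)-3/2$ for every $a$. Following a fastest policy to $z$ gives $v\ge2D-\frac32D>0$, so the lower clip is inactive. Away from $z$, the greedy action $a$ therefore satisfies
$$v(s)\le q_\kappa(s,a)\le Pv(s,a)-\tfrac12 .$$
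Thus $v\in[0,2D]$ gains at least $1/2$ per step in expectation until arrival. The expected arrival time is at most $4D$. ∎

**Lemma 3.** *Suppose there is one cluster for each MDP, and its stored objects satisfy (a) and (b) in that MDP. Then Algorithm 3 takes $O\big(C\bar Q^2\Gamma^{-2}(D+\tau)\ln(\bar C/\delta)\big)$ steps and returns the true cluster with probability at least $1-\delta/4$.*

*Proof.* There are at most $Cb$ bouts, so the time limit gives the step count.

Given the pair $x\in z$ played in a trial, the score $W$ has mean $Q^\pi(x)$, the value of the claimant's policy in the current MDP. Write $W^2=\sum_tr_t(r_t+2\sum_{t'>t}r_{t'})$. The expected remaining score is always at most $\bar Q$, so $\mathbb EW^2\le3\bar Q\,\mathbb EW\le3\bar Q^2$. The centered scores are martingale differences. By Chebyshev's inequality, their mean over $k$ trials, run without a time limit, has absolute value below $2\Gamma/5$ with probability at least $7/8$.

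By (a) and the gap assumption, each of the two entries at $z$ is at least $9\Gamma/20$ from the midpoint.

- If the claimant is the true cluster, each score has conditional mean at least $2\Gamma/5$ above the midpoint. By (b) and Markov's inequality, the time limit is exceeded with probability at most $1/8$.
- If its opponent is the true cluster, each score has conditional mean at least $2\Gamma/5$ below the midpoint, because no policy exceeds $Q^*$. A timeout also gives the right verdict.

So the true cluster wins each of its bouts with conditional probability at least $3/4$. By Azuma's inequality it loses a majority with probability at most $e^{-b/8}\le\delta/(4\bar C)$. It faces fewer than $C$ opponents. ∎

The last lemma replaces the appeal to C-PACE. Call the last $n_0=\lceil\tau\ln(2\bar Q/\epsilon)\rceil$ steps of a task *late*.

**Lemma 4.** *Let Algorithm 4 finish any number of tasks of one MDP, taking over at arbitrary states. With probability at least $1-\delta/4$, it makes $O(\zeta)$ mistakes in total at steps that are not late.*

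*Proof.* Write $N=N_\epsilon$ and $\eta=\eta_\epsilon$. For $v$ with values in $[0,\bar Q]$, sum the noise in the first $n$ samples of cell $y$:
$$E_y(n,v)=\sum_{i\le n}\big(r_i+\gamma v(s_i')-(R+\gamma Pv)(x_i)\big).$$

*Optimism.* By Azuma's inequality and a union bound, $E_y(n,V^*)\ge-2\bar Q\sqrt{n\lambda(n)}$ for all $y$ and $n$, except with probability $\delta/16$. Every update then preserves $q\ge Q^*$.

*Residuals.* For a set $Z$ of cells, let $f_Z$ equal $\bar Q$ on states at a cell of $Z$, and $0$ elsewhere. Consider counts $(n_y)$ with sum $n\ge1$, and sets $(Z_y)$ that are totally ordered by inclusion. Such sets are initial segments of one ordering of the cells. Hence there are at most $(n+1)^NN!\,(N+1)^N\le e^{2N\lambda(n)}$ choices of counts and sets. For each choice, the inequality
$$\sum_yE_y(n_y,f_{Z_y})\le3\bar Q\sqrt{Nn\lambda(n)}\tag{3}$$
fails with probability at most $e^{-4N\lambda(n)}$. So it holds for all choices and all $n$, except with probability $\delta/16$.

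The tables $q_t$ only decrease, so for each $\theta$ the sets $\{y:q_t(y)>\theta\}$ are nested in $t$. Moreover $V_t$ is the average of $f_{\{q_t>\theta\}}$ over $\theta\in[0,\bar Q]$. Since $E_y$ is affine in $v$, inequality (3) remains true with $V_{t_y}$ in place of $f_{Z_y}$, for arbitrary times $t_y$.

Let $e_t=V_t(s_t)-(R+\gamma PV_t)(x_t)\le\bar Q$, and take the $j$ steps with the largest $e_t$. In each cell $y$ that they visit, let $t_y$ be the last of them, and let $n_y$ be the cell's sample count before $t_y$. Set the other counts to zero. Then $n=\sum_y n_y\ge j-N$. The update rule and Assumption 5 give
$$n_y(e_{t_y}-3\eta)\le2\bar Q\sqrt{n_y\lambda(n)}+E_y(n_y,V_{t_y}).$$
If $j\ge2N$, then $n\ge j/2$. Sum over $y$, using Cauchy–Schwarz, (3) and the fact that $\lambda(n)/n$ decreases. The $j$-th largest residual is then at most
$$3\eta+8\bar Q\sqrt{N\lambda(j)/j}.\tag{4}$$
For $j<2N$ this bound is trivial.

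*Mistakes.* Put $\Delta_t=V_t(s_t)-U_t\le\bar Q$. By optimism, $\Delta_t\ge\epsilon$ at a mistake. Let $U_t'$ be the learner's value on carrying on from $s_t'$, so that $U_t=R(x_t)+\gamma\,\mathbb E_tU_t'$. Then
$$\Delta_t=e_t+\xi_t+\gamma\big(V_t(s_t')-U_t'\big),$$
where $\xi_t$ is a martingale difference with range at most $2\bar Q$. The bracket is at most $\bar Q$. Unless the task ends, it equals $\Delta_{t+1}+d_t$, where $d_t=(V_t-V_{t+1})(s_t')\ge0$ and $\sum_td_t\le N\bar Q$. Unrolling to the end of the task, a mistake at a step $t$ that is not late gives
$$\epsilon/2\le\epsilon-\gamma^{n_0}\bar Q\le\sum_{i\ge t}\gamma^{i-t}(e_i+\xi_i+d_i).$$

Fix an integer $M\ge N$ and mark the first $M$ such mistakes, or all of them if there are fewer. Let $w_i=\sum_t\gamma^{i-t}$, summed over marked $t\le i$ in the same task. These weights are predictable, with $0\le w_i\le\tau$ and $\sum_i w_i\le\tau M$.

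The bounds (4) are positive and decreasing, so $\sum w_ie_i$ is at most $\tau$ times the sum of the first $M$ of them. By Azuma's inequality, $\sum w_i\xi_i\le2\tau\bar Q\sqrt{M\lambda(M)}$, except with probability $\delta/16$. If $M$ steps get marked, it follows that
$$\begin{aligned}\epsilon M/2&\le\tau\big(3\eta M+16\bar Q\sqrt{NM\lambda(M)}+2\bar Q\sqrt{M\lambda(M)}+N\bar Q\big)\\&\le0.03\,\epsilon M+19\tau\bar Q\sqrt{NM\lambda(M)}.\end{aligned}$$
This is false when $M$ is a sufficiently large constant multiple of $\zeta$. ∎

### 5.2 Proof of Main Theorem

*Proof.* Phase 1 misses some MDP with probability at most $\bar Ce^{-p_{\min}T_1}\le\delta$. This matters only if $T>T_1$, and then $\delta\le T\delta/2$.

By Lemmas 1 and 2, each Phase 1 task finishes Algorithm 2 within $H_0$ steps and satisfies (a) and (b), except with probability $\delta/4$. Tables from the same MDP then differ by at most $\Gamma/10$, while tables from different MDPs differ by at least $9\Gamma/10$. So the clustering is correct. By Lemma 3, each later task is then misidentified with probability at most $\delta/4$.

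Apply Lemma 4 to each learner for as long as it receives tasks of a single MDP. At most $T$ learners are created. The total failure probability is at most $T\delta/2+T\delta/4+T\delta/4=T\delta$.

Suppose nothing fails, and count every step of Algorithms 2 and 3 as a mistake. These steps give the first and third terms of the bound. The $C$ learners give $O(C\zeta)$, apart from late steps.

To count late steps, we may assume $T<1/\delta$, since otherwise the theorem is vacuous. Using $\ln\theta\le\theta$ with $\theta=2\bar Q/(\epsilon T)$,
$$Tn_0\le T\big(1+\tau\ln(1/\delta)\big)+2\tau\bar Q/\epsilon .$$
The first part is absorbed by the per-task terms, and the second is $O(\zeta)$. ∎

## 6. COUNTEREXAMPLES

These examples justify the two corrections and play no part in the proof. Both use two equally likely MDPs, with $\gamma=\Gamma=1/2$, and both apply to every algorithm.

**Example 1: the confidence must depend on $T$.** We use the change of measure of Lai and Robbins [15]. There is one state. One action pays $1/2$. The other is a coin, paying Bernoulli$(1/4)$ in the first MDP and Bernoulli$(3/4)$ in the second. Assumptions 1–5 hold. Take $\epsilon=1/H$.

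Given the earlier tasks, let $w$ be the larger of the expected numbers of wrong actions in the two MDPs. In the first MDP, the coin is used at most $2w$ times with probability at least $1/2$. Each toss has likelihood ratio at least $1/3$, so this event has probability at least $9^{-w}/2$ in the second MDP. Thus $w\ge9^{-w}(H-2w)/2$, which forces $w=\Omega(\ln H)$.

A step that is not a mistake plays the wrong action with probability at most $4\epsilon$. Each task therefore has at least $w/2-4$ expected mistakes, given the earlier tasks. By Azuma's inequality, for large fixed $H$ there are $\Omega(T\ln H)$ mistakes with probability tending to one as $T\to\infty$. For fixed $\delta$, however, the coefficient of $T$ in (1) does not depend on $H$.

**Example 2: a Lipschitz $Q^*$ is not enough.** We use a combination lock. A state is a level in $\{0,\dots,n\}$ together with a number $u\in[0,1]$, which is redrawn uniformly at each step. Tasks start at level $0$. An action consists of a bit and one of two arms. If the bit equals an unknown $f(u)$, the level rises by one, up to $n$. Otherwise it returns to $0$.

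In MDP $i$, arm $i$ pays Bernoulli$(1/2+1/H)$. The other arm pays Bernoulli$(1/2)$ below level $n$ and nothing at level $n$. Then $V^*$ is constant, and $Q^*$ depends only on the level and the arm. Give $u$ a sufficiently small weight in the metric. Assumptions 1–4 hold for every $f$, with diameter and covering numbers $O(n)$.

Take $H=n^5$, $T=H^2$, $\epsilon=1/(2H)$ and $T_1=O(\ln n)$. For large $n$ we have $H\ge H_{\min}$, and (1) is $o(TH)$, even with $\delta=1/(10T)$.

Choose $f$ by independent fair bits on a grid so fine that, with probability $1-o(1)$, no interval is visited twice. Up to an event of probability $o(1)$, the level then moves by fair coin tosses, and a task reaches level $n$ with probability at most $H2^{-n}$. Below level $n$, the KL divergence between the two MDPs over a whole task is $O(1/H)$. So the two laws of a task are within $o(1)$ in total variation.

At any history, some arm is played with probability at least $1/2$. That step is a mistake in the MDP where this arm is wrong. For some $f$, the expected number of mistakes is therefore at least $(1/2-o(1))TH$. This rules out a bound of $o(TH)$ holding with probability $9/10$.

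## 7. CONCLUSION AND FUTURE WORK

With its two necessary corrections, the multitask bound of [1] follows from four elementary lemmas, and its navigation cost is linear in the number of MDPs. Example 2 shows that some hypothesis beyond a Lipschitz $Q^*$ is required. It does not show that Assumption 5 is the weakest one. We leave open whether smooth hitting times alone suffice for the same bound.
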